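# The Error Floor of Coarray Processing: A Sharp Threshold for Nested Arrays with Generic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarray ESPRIT and related methods estimate directions of arrival (DOAs) from a redundancy-averaged covariance matrix, and their error stops decreasing at high SNR. We ask whether this floor belongs to the algorithms or to the averaged matrix. The model has $S$ uncorrelated Gaussian sources, white noise of known level $\sigma\le1$, $P>S$ sensors and $L$ snapshots. For the standard nested array with $P\ge100$, the answer changes at
$$S^*=P-\tfrac12-\sqrt{P-\tfrac34}.$$
If $S<S^*$, then on any compact set of generic DOAs, an estimator using only the averaged matrix has error $O(\sigma/\sqrt L)$ with high probability once $L$ is large enough. If $S>S^*$ and $L\ge S+P$, every such estimator has error $\Omega(1/\sqrt L)$ for random DOAs, even without noise. The constants depend on the array, the source powers and the DOA set. We also locate the threshold, up to a constant factor in $P-S$, for all two-level nested arrays, and construct hole-free arrays that saturate with $12\sqrt P$ sources. For the uniform linear array (ULA), we give bounds explicit in $P$ and the SNR under separation conditions.

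## I. Introduction

A nested array with $P$ sensors has $\Theta(P^2)$ consecutive lags [2]. These are usually exploited by averaging the sample covariance entries that share a lag, arranging the averages in a Toeplitz matrix $\widehat T_{ca}$, and applying a subspace method. Sarangi, Hücümenoğlu, Rajamäki and Pal [1] gave a finite-snapshot analysis of this procedure for Coarray ESPRIT. For a fixed number of sources separated by $\Omega(1/P^2)$, and under an SNR condition, they proved that $O(\ln P/\epsilon^2)$ snapshots give error at most $\epsilon$.

The factor $1/\epsilon^2$ remains when the noise is removed. The first experiment in [1] shows that the effect is real: as the SNR grows, direct ESPRIT keeps improving while Coarray ESPRIT levels off. This saturation is described there as fundamental. How far the guarantees of [1] can be improved therefore depends on whether another function of $\widehat T_{ca}$ avoids it.

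**Contributions:** We give one rank condition under which the floor can be removed (Theorem 1), and another under which no function of $\widehat T_{ca}$ removes it for $L\ge S+P$ (Theorem 2). Our main result, Theorem 3, decides between them for generic DOAs on the standard nested array with $P\ge100$. It covers every $S<P$ except $S=S^*$, which occurs only when $P$ has the form $q^2+q+1$. Theorem 4 and Propositions 1 and 2 treat other geometries.

These results do not track how constants depend on $P$. For the ULA we do track it. With bounded dynamic range and separation a large multiple of $1/P$, an explicit estimator attains the Cramér–Rao rate up to a logarithm (Theorem 5). At separation $\gamma/P$ with $1<\gamma<2$, polylogarithmically many sources prevent this for large $L$ (Theorem 6).

*Notations:* $j=\sqrt{-1}$, and $\mathcal R(A)$ is the range of $A$. "Generic" and "almost every" refer to Lebesgue measure. Constants $c,C>0$ may change from line to line.

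## II. Background on Coarray Estimators

Let $\mathbb S\subset\mathbb Z$ have $P$ elements and be *hole-free*, meaning that $\mathbb S-\mathbb S=\{-M,\dots,M\}$. The nested array $\mathbb S^{(N_1,N_2)}$, where $N_1\ge N_2\ge1$ and $P=N_1+N_2$, is
$$\{1,\dots,N_1\}\cup\{k(N_1+1):1\le k\le N_2\}.$$
It is *standard* if $N_1=\lceil P/2\rceil$, and it is a ULA if $N_2=1$.

We describe the DOAs by electrical angles $\boldsymbol\theta\in(\mathbb R/2\pi\mathbb Z)^S$, and assume $1\le S<P$ throughout. Put $a(\theta)=(e^{jd\theta})_{d\in\mathbb S}$ and $A=[a(\theta_1),\dots,a(\theta_S)]$. We observe $L$ independent copies of $y=Ax+n$, where:

- **[A1]** $x\sim\mathcal{CN}(0,\Lambda)$, with $\Lambda=\operatorname{diag}(p_1,\dots,p_S)$ and $p_i>0$.
- **[A2]** $n\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $x$.

The matching distance $\operatorname{md}(\boldsymbol\theta,\hat{\boldsymbol\theta})$ is the largest circular error under the best labeling. It is $2\pi$ times the distance used in [1]. As in [1], $\Delta_{\min}$ is the minimum circular separation of the numbers $\theta_i/2\pi$.

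### A. Finite-Snapshot Lag Sums

Define $\mathcal L(R)_k=\sum_{d-d'=k}R_{d,d'}$ for $|k|\le M$. This maps Hermitian matrices onto conjugate-symmetric sequences, a real space of dimension $2M+1$. If $\widehat R$ is the sample covariance, knowing $\widehat T_{ca}$ is equivalent to knowing $\hat r=\mathcal L(\widehat R)$.

**Definition 1 (Coarray estimator).** A coarray estimator is any measurable function of $\hat r$. It may depend on the array, $S$, $L$ and $\sigma$.

With $\widehat\Sigma$ the sample covariance of $L$ standard Gaussian vectors in $\mathbb C^{S+P}$, we can write
$$\hat r=\mathcal L(\Gamma\widehat\Sigma\Gamma^H),\qquad \Gamma=[A\Lambda^{1/2},\ \sigma I].\tag{1}$$
Let $\widehat X$ be the sample covariance of the sources. We define the noise term $\eta$ by
$$\hat r=\mathcal L(A\widehat XA^H)+\sigma^2\mathcal L(I)+\eta.\tag{2}$$
When $\sigma=0$, the term $\eta$ vanishes but the off-diagonal entries of $\widehat X$ remain.

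### B. Review of Existing Results on Saturation

The closest work is by Wang and Nehorai [3]. They showed that the asymptotic error of Coarray MUSIC need not vanish at high SNR when $2\le S<P$, and traced this to cross terms between sources. They also showed, under mild conditions, that the Cramér–Rao bound of the full data has a floor for $S\ge P$ and none for $S<P$; see also [4]. For the ULA, the effect of lag averaging on subspace methods was studied in [5], [6].

The method of [7] improves on Coarray MUSIC for nested arrays, but it uses the unaveraged data. So do recent stability results for MUSIC and ESPRIT [8], [9]. These works concern particular algorithms or the full data. They do not determine what can be recovered from $\widehat T_{ca}$ when $S<P$.

## III. Performance Limits of Coarray Estimators

By (2), noiseless lag sums lie in the subspace
$$\mathcal V(\boldsymbol\theta)=\{\mathcal L(AXA^H):X=X^H\}.$$
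Let $D_S$ be its largest dimension over all $\boldsymbol\theta$, and let $\nu=2M+1-D_S$. Put $v(\theta)=\mathcal L(a(\theta)a(\theta)^H)$.

**Definition 2.** A configuration $\boldsymbol\theta$ is *regular* if $\dim\mathcal V(\boldsymbol\theta)=D_S$ and $v'(\theta_1),\dots,v'(\theta_S)$ are linearly independent modulo $\mathcal V(\boldsymbol\theta)$. The number $S$ is *regular* if almost every configuration is regular. It is *saturating* if $\nu<S$.

Regularity of a configuration is the nonvanishing of one of finitely many analytic minors. Thus regular configurations form an open set, which is either empty or of full measure. Deleting a source shrinks $\mathcal V$, so if $S$ is regular, every smaller number is regular too.

**Theorem 1.** *Let $\mathcal C$ be a compact set of regular configurations, and let $0<p_{\min}\le p_{\max}$. There are a coarray estimator and a constant $C$, depending on these data and the array, with the following property. For all $\boldsymbol\theta\in\mathcal C$, powers in $[p_{\min},p_{\max}]$, $\sigma\in[0,1]$, $\delta\in(0,1)$ and $L\ge C\ln(2/\delta)$,*
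$$\operatorname{md}(\boldsymbol\theta,\hat{\boldsymbol\theta})\le C\sigma\sqrt{\ln(2/\delta)/L}$$
*with probability at least $1-\delta$.*

**Theorem 2.** *Let $S$ be saturating. Fix the powers, and draw $\boldsymbol\theta$ uniformly from any fixed nonempty open set. For every $\delta>0$ there is $c>0$ such that, for all $\sigma\in[0,1]$ and $L\ge S+P$, every coarray estimator satisfies*
$$\operatorname{md}(\boldsymbol\theta,\hat{\boldsymbol\theta})>c/\sqrt L$$
*with probability at least $1-\delta$. This holds even if the estimator knows the powers.*

Both proofs are in Appendix A. Under Theorem 1, error $\epsilon$ costs $O((1+\sigma^2/\epsilon^2)\ln(2/\delta))$ snapshots, and noiseless recovery is exact with probability at least $1-\delta$.

**Proposition 1.** *For every hole-free array, each $S\le1+M/P$ is regular.*

*Proof.* Fix $\theta_2,\dots,\theta_S$. Let $\mathcal Z$ be the real span of $\mathcal L(ba(\theta_l)^H+a(\theta_l)b^H)$ over $b\in\mathbb C^P$ and $l\ge2$. It contains all cross terms, as well as $v(\theta_l)$ and $v'(\theta_l)$ for $l\ge2$.

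Its dimension is at most $(2P-1)(S-1)\le2M-1$, so two independent functionals annihilate it. Applied to $v(\theta)$, they give two independent trigonometric polynomials, whose Wronskian has finitely many zeros. Hence $v'(\theta_1)\notin\mathcal Z+\mathbb Rv(\theta_1)$ for almost every $\theta_1$. Apply this to each source in turn. ∎

**The floor is caused by averaging:** The proof of Theorem 1 also works with $\mathcal L$ replaced by the identity. Regularity then means that $A$ has rank $S$ and each $a'(\theta_i)\notin\mathcal R(A)$. The same Wronskian argument gives this generically for every $S<P$. Theorem 2 therefore describes information that is present in $\widehat R$ and absent from $\widehat T_{ca}$.

## IV. The Saturation Threshold of Nested Arrays

**Theorem 3.** *For the standard nested array with $P\ge100$, a number $S<P$ is regular if $S<(P-S-1)^2$, and saturating if $S>(P-S-1)^2$.*

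These conditions are $S<S^*$ and $S>S^*$. For example, with 100 sensors the floor is removable for 89 generic sources and unavoidable for 90, although $M=2549$.

**Theorem 4.** *Consider any nested array $\mathbb S^{(N_1,N_2)}$ and $S<P$.*

*(a) $S$ is regular if $S\le\frac{2N_2-2}{2N_2-1}N_1$, or if $P-S\ge P/N_2+2\sqrt P+2$.*

*(b) $S$ is saturating if $N_2\ge6$ and $S>\frac{2N_2-2}{2N_2-1}P$, or if $P-S\le(P/N_2+\sqrt P)/20$.*

**Outer sensors in the role of snapshots:** For $6\le N_2=o(\sqrt P)$, the transition occurs at $P-S\sim P/(2N_2-1)$. The fraction in Theorem 4 is the one in the Wax–Ziskind identifiability bound for $N_2-1$ snapshots [10]. Beyond order $\sqrt P$, further outer sensors no longer improve the order of $P-S$.

### A. A Dual Description

Let $\mathcal N$ be the complex space of matrices $W$ such that $W_{d,d'}$ depends only on $d-d'$ and $A^HWA=0$. It is closed under adjoints. Through the pairing $\operatorname{tr}(WR)$, its Hermitian members are exactly the functionals that annihilate $\mathcal V$. Therefore:

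- Generically, its Hermitian members form a space of real dimension $\nu$.
- The vectors $v'(\theta_i)$ are independent modulo $\mathcal V$ if and only if $W\mapsto((a^HWa)'(\theta_i))_i$ maps $\mathcal N$ onto $\mathbb C^S$.

In Sections IV-B and IV-C, put $n=N_1+1$, $m=N_2-1$ and $J=P-S$. Translation and reflection do not affect our claims, so we write the nested array as
$$\mathbb I\cup\{0\}\cup\mathbb O,\qquad\mathbb I=\{1,\dots,n-1\},\quad\mathbb O=\{-n,\dots,-mn\}.$$
Each lag between $\mathbb I$ and $\mathbb O$ arises from exactly one ordered sensor pair.

### B. Above the Threshold

Generically $\ker A^H$ has dimension $J$. If the columns of $K$ are a basis of it, every Hermitian $W\in\mathcal N$ has the form
$$W=KB^H+BK^H.\tag{3}$$

**Lemma 1.** *Suppose $N\ge5J$ sensors form an arithmetic progression. For almost every $\boldsymbol\theta$, every Hermitian $W\in\mathcal N$ vanishes on the corresponding principal block.*

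*Proof.* The block $T=K_1B_1^H+B_1K_1^H$ is Toeplitz, of rank $\varrho\le2J<N$. Suppose $T\ne0$. Then $\mathcal R(T)\cap\mathcal R(K_1)\ne\{0\}$. Indeed, $T$ maps $\ker K_1^H$ into $\mathcal R(K_1)$, and if it annihilates this kernel, then $\mathcal R(T)\subset\mathcal R(K_1)$. So some nonzero $k\in\ker A^H$ restricts to a vector orthogonal to $\ker T$.

The kernel of a singular $N\times N$ Toeplitz matrix of rank $\varrho$ is spanned by the $N-\varrho$ shifts of one nonzero vector of length $\varrho+1$ [11]. Hence $\bar k$ satisfies $N-\varrho$ independent linear equations, determined by a point of $\mathbb{CP}^{\varrho}$. Up to scaling, all such $\bar k$ lie in an algebraic set of complex dimension at most
$$\varrho+(P-1)-(N-\varrho)\le P-1-J=S-1.$$

The points $z_i=e^{j\theta_i}$ are roots of $\sum_d\bar k_dz^d$, so each $k$ allows finitely many tuples $(z_i)$. These tuples therefore lie in a proper algebraic subset of $\mathbb C^S$, which meets the torus in a null set. ∎

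**Lemma 2.** *If $5J\le n$, then $\nu\le2Jm$. If $5J\le N_2$, then $\nu\le(J-1)^2$.*

*Proof.* We use the following observation. If $K_1$ has full column rank and $K_1B_1^H+B_1K_1^H=0$, then $B_1^H$ annihilates $\ker K_1^H$. Thus $B_1=K_1H$, and substitution shows that $H$ is skew-Hermitian.

Let $5J\le n$. Lemma 1 applies to $\mathbb I\cup\{0\}$. The corresponding rows $K_1$ generically have full column rank, because $S\ge m$ excludes null vectors supported on $\mathbb O$. Replacing $B$ by $B-KH$ leaves (3) unchanged and makes $B$ vanish outside $\mathbb O$. This leaves $2Jm$ real parameters.

Let $5J\le N_2$. Lemma 1 now applies to both $\mathbb I\cup\{0\}$ and $\mathbb O\cup\{0\}$, so row and column $0$ of $W$ vanish. Delete that sensor and use (3) again, now with $J-1$ columns. The row blocks $K_{\mathbb I}$ and $K_{\mathbb O}$ generically have full column rank, since $S\ge n-1\ge m$. Hence $B_{\mathbb I}=K_{\mathbb I}H_1$ and $B_{\mathbb O}=K_{\mathbb O}H_2$. The matrix $W$ depends only on the skew-Hermitian matrix $H_1-H_2$, which has $(J-1)^2$ real parameters. ∎

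*Proof of saturation in Theorems 3 and 4.* In Theorem 3, the hypothesis reads $P>J(J-1)+1$. We have $10J\le P$: for $J\le10$ this follows from $P\ge100$, and for $J\ge11$ from the hypothesis. So $5J\le N_2$ and $\nu\le(J-1)^2<S$.

The first hypothesis of Theorem 4(b) gives $(2m+1)J<P$ with $m\ge5$. Thus $5J\le n$ and $\nu\le2Jm<S$. Under the second hypothesis, if $N_2\le\sqrt P$, then $J\le P/(10N_2)$ and the same bound applies. Otherwise $J\le\sqrt P/10$, so $5J\le N_2$ and $\nu\le(J-1)^2<S$. ∎

### C. Below the Threshold

We use the standard method of verifying a generic rank at one special configuration. Write $z=e^{j\theta}$, $u=z^n$, $\partial=z\,d/dz$, and $Z=\{e^{j\theta_i}\}$. Let
$$\mathcal I=\operatorname{span}(z,\dots,z^{n-1}),\qquad\mathcal O=\operatorname{span}(u^{-1},\dots,u^{-m}).$$
Call a pair of functions *matched* if they agree on $Z$. For matched pairs $(f,g)\in\mathcal I\times\mathcal O$ and $(\tilde f,\tilde g)\in\mathcal I\times u^{m+2}\mathcal O$, define the *slope vector*
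$$\big[(\partial f-\partial g)\tilde f-f(\partial\tilde f-\partial\tilde g)\big]\Big|_Z.\tag{4}$$

**Lemma 3.** *Suppose that for some set $Z$ of $S$ points, the map $(f,g)\mapsto(f-g)|_Z$ takes $\mathcal I\times\mathcal O$ onto $\mathbb C^Z$, and the slope vectors span $\mathbb C^Z$. Then $S$ is regular.*

*Proof.* Define $W$ by
$$a(\phi)^HWa(\theta)=e^{-jn\phi}\big[f(e^{j\theta})\tilde g(e^{j\phi})-g(e^{j\theta})\tilde f(e^{j\phi})\big].$$
It is supported on pairs between $\mathbb I$ and $\mathbb O$, whose lags are unique. The right side vanishes when both angles are sources, so $W\in\mathcal N$. At a source, $(a^HWa)'$ equals $j/u$ times (4).

By the surjectivity assumption, matched pairs of the first kind form a space that varies continuously near $Z$. So do those of the second kind, which are their images under $(f,g)\mapsto(u\bar f,u\bar g)$. The slope vectors therefore span on an open set of configurations. Almost every point of that set has $\dim\mathcal V=D_S$ and is regular. ∎

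A *fiber* is a set $\{z:z^n=u_0\}$ with $u_0^{m+2}=1$. There are $m+2$ fibers, each with $n$ points. We place the sources on fibers because (4) then splits into a symmetric and an antisymmetric part.

**Definition 3 (Ladder).** A ladder of length $q\le m$ is a sequence of nonempty sets $Z_1,\dots,Z_q$ in distinct fibers, with $N_1$ points in total, that has the following property. For every $l$ and every $b\in\mathbb C^{Z_l}$, some $h\in\mathcal I$ vanishes on $Z_1,\dots,Z_l$, is constant on each later set, and has $\partial h-b$ constant on $Z_l$.

**Lemma 4.** *If a ladder of length $q$ exists, then $S=P-1-q$ is regular.*

*Proof.* Let $\mathcal F\subset\mathcal I$ consist of the functions that are constant on each $Z_l$. By Lagrange interpolation, it has a basis $f_1,\dots,f_q$, where $f_l$ is $1$ on $Z_l$ and $0$ on the other sets. Let $\mathcal G$ be the span of all products of two members of $\mathcal F$.

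Take $h$ as in Definition 3. The product $f_lh$ vanishes on the whole ladder. Its derivative $\partial(f_lh)$ vanishes on $Z_1,\dots,Z_{l-1}$ and equals $\partial h$ on $Z_l$. This triangular pattern gives $\sum_l(|Z_l|-1)$ independent products. Adding the $f_l^2$ shows that $\dim\mathcal G\ge N_1>m$.

We now add $m-q$ singleton sets in unused fibers, so that evaluation on the resulting $m$ sets maps $\mathcal G$ onto $\mathbb C^m$. The first $q$ evaluations are independent because of the $f_l^2$. While there are fewer than $m$ sets, some nonzero member of $\mathcal G$ vanishes on all of them. It has fewer than $2n$ nonzero roots, and at least two fibers are unused. Add a point of an unused fiber where it does not vanish.

The union $Z$ has $N_1+m-q=P-1-q$ points. The first hypothesis of Lemma 3 holds: interpolate on the ladder using $f$, then correct the singletons using a function $g$ that vanishes on the ladder.

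Each $f\in\mathcal F$ has a unique match $g_f\in\mathcal O$, because $Z$ meets exactly $m$ fibers. Since $u^{m+2}=1$ on $Z$, we may take $\tilde g=u^{m+2}g_{\tilde f}$. Then (4) becomes
$$\big[(\partial f-\partial g_f)\tilde f-f(\partial\tilde f-\partial g_{\tilde f})\big]+n(m+2)f\tilde f.$$
Exchanging $f$ and $\tilde f$ shows that the bracket and the product each lie in the span of the slope vectors.

The products give every vector that is constant on each of the $m$ sets. Modulo such vectors, the bracket equals $\tilde f\,\partial f-f\,\partial\tilde f$, because $\partial g_f$ depends only on $u$. For $(f,\tilde f)=(h,f_l)$, this expression vanishes on $Z_1,\dots,Z_{l-1}$ and equals $\partial h$ on $Z_l$. By Definition 3 and triangularity, the slope vectors span $\mathbb C^Z$. ∎

**Lemma 5.** *For the standard nested array with $P\ge100$, let $q$ be the least integer with $\binom{q+1}2\ge N_1$. Then a ladder of length $q$ exists.*

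*Proof.* We have $q\ge10$ and $\binom q2+1\le N_1\le m+2$. Using also $N_1\ge50$ when $q=10$, we get
$$5q\le n,\qquad q\le m,\qquad(q+2)^2/4\le m+2.\tag{5}$$
Choose sizes $1\le s_l\le q-l+1$ with sum $N_1$. For $l\le t$, consider these functionals of $h$:

- its values on $Z_1,\dots,Z_l$;
- the $s_l-1$ successive differences of $\partial h$ on $Z_l$;
- the successive differences of $h$ within each of $Z_{l+1},\dots,Z_t$.

Their number $N_{l,t}$ satisfies $N_{l,t}\le N_{l,q}=N_1+s_l-1-(q-l)\le N_1$. Let $E_{l,t}$ be their determinant on the monomials $z,\dots,z^{N_{l,t}}$. We choose the sets in order, keeping $E_{l,t}\ne0$ for all $l\le t$. At $t=q$ this gives the ladder property.

*A criterion for $E_{t,t}\ne0$.* Let $Q_t$ be the monic polynomial with roots $Z_t$, and let $Q_{<t}=Q_1\cdots Q_{t-1}$. If the sets are disjoint, a null vector has the form $h=zQ_{<t}Q_tp$, where $\deg p\le s_t-2$ and $z^2Q_{<t}Q_t'p$ equals a constant $c$ on $Z_t$. Lagrange interpolation gives $\sum_{z\in Z_t}p(z)/Q_t'(z)=0$. Hence $c\,\Xi_t=0$, where
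$$\Xi_t=\sum_{z\in Z_t}\frac1{z^2Q_{<t}(z)Q_t'(z)^2}.$$
So $\Xi_t\ne0$ forces $c=0$ and $p=0$, and thus $E_{t,t}\ne0$.

*The first set.* Let $\zeta=e^{2\pi j/n}$. By pigeonhole, choose $Z_1\subset\{1,\zeta,\dots,\zeta^{4q-1}\}$ so that all $z^{s_1}$, $z\in Z_1$, lie in one quadrant. On the unit circle, $(z-y)^2=-zy|z-y|^2$. Each term of $\Xi_1$ is therefore a common nonzero constant times a positive multiple of $z^{-s_1}$. Hence $\Xi_1\ne0$.

*Later sets.* Take $Z_t=\lambda\{1,\zeta,\dots,\zeta^{s_t-1}\}$. For $l<t$, the determinant $E_{l,t}$ is a polynomial in $\lambda$ of degree at most $(s_t-1)n$. Expand it along the new rows. Up to sign, its leading coefficient is
$$E_{l,t-1}\det\big[\zeta^{ie}(\zeta^e-1)\big]_{i,e},$$
where $0\le i\le s_t-2$ and $e$ runs over the $s_t-1$ largest exponents. This is nonzero because $1\le e<n$.

The polynomial $E_{t,t}$ has degree at most $(2s_t-1)n$. To see that it is nonzero, let $\lambda$ approach the element of $Z_1$ with the largest exponent. By (5), exactly one term of $\Xi_t$ has a pole there, so $\Xi_t\not\equiv0$.

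The roots of these polynomials and the used fibers exclude at most
$$n\big[(t-1)(s_t-1)+(2s_t-1)+(t-1)\big]<n(t+1)s_t\le n(q+2)^2/4$$
values of $\lambda$. By (5), one of the $n(m+2)$ points on the fibers remains. ∎

*Proof of regularity in Theorems 3 and 4.* In Theorem 3, put $q'=P-S-1$. The hypothesis gives $P\le q'(q'+1)$, so $N_1\le\binom{q'+1}2$ and $q'\ge q$. Lemmas 4 and 5 apply.

Under the first hypothesis of Theorem 4(a), we have $S<N_1$. So $\mathcal I$ interpolates on $Z$, and every $g$ or $\tilde g$ has a match. If $Q$ is the monic polynomial with roots $Z$, then $(z^{b+1}Q,0)$ is matched for $0\le b<N_1-S$. Using this pair in either position of (4) gives, up to sign,
$$z^2Q'(z)\,z^bu^e,\qquad e\in\{-m,\dots,-1\}\cup\{2,\dots,m+1\}.$$
There are $2m(N_1-S)\ge S$ distinct monomials $z^bu^e$. They span $\mathbb C^Z$ for generic $Z$, and Lemma 3 applies.

For the second hypothesis, put $s=\lceil\sqrt{N_1}\rceil$. If $N_2<2s$, it implies the first hypothesis. Otherwise, place $N_1-s$ points in at most $s-1$ sets of size at most $s$, followed by $s$ singletons, all in distinct fibers. Hermite interpolation gives an $h$ that vanishes on the first $N_1-s$ points and has prescribed derivatives on any one of their sets. This is a ladder of length at most $2s-1$, so every $S\le P-2s$ is regular. ∎

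### D. Hole-Free Arrays That Saturate Early

**Proposition 2.** *For infinitely many $P$, some hole-free array with $P$ sensors has a saturating number $S\le12\sqrt P$.*

*Proof.* Let $T$ be large and $N=64T$. Consider the positions $b+Nt$ with $0\le b<N$ and $0\le t<T$. Keep those with $t=0$ or $b=N-1$, and keep each other position independently with probability $1/2$. The array is hole-free with $M=NT-1$. With probability at least $1/2$, it has $P\ge32T^2$.

Place $N$ sources at $2\pi i/N$. Then $\mathcal R(A)$ contains the indicator $1_b$ of each residue class modulo $N$. Fix $1\le c\le N/2$. For $b+c\le N-2$, the complexification of $\mathcal V$ contains $\mathcal L(1_{b+c}1_b^T)$. This vector is supported on the $2T-1$ lags $c+Nt$, $|t|<T$.

The pairs $(b,b+c)$ form paths with at least $32T-1$ edges in total, so $16T$ of them are disjoint. The corresponding vectors are stochastically independent. A nonzero functional on these lags, applied to one such vector, is a nonzero multilinear polynomial of degree at most two in fair bits. It is nonzero with probability at least $1/4$. By Chernoff's bound, the vectors span all $2T-1$ coordinates except with probability $e^{-T/2}$.

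Hence some array with $P\ge32T^2$ has this property for every $c$. By conjugate symmetry, each nonzero residue contributes at most one to the codimension of $\mathcal V$. Residue zero contributes at most $2T-1$. Adding sources only enlarges $\mathcal V$, so $S=66T\le12\sqrt P$ is saturating. ∎

## V. A Closer Look at Separation for the ULA

Center the ULA at the origin, which does not change the law of $y$. Let $\rho=Pp_{\min}/\sigma^2$ be the array SNR. Summing a geometric series gives
$$\mathcal L\big(a(\theta)a(\phi)^H\big)_k=e^{jk(\theta+\phi)/2}\,\frac{\sin((P-|k|)(\theta-\phi)/2)}{\sin((\theta-\phi)/2)}.\tag{6}$$
On positive lags, a cross term is thus a combination of $e^{jk\theta}$ and $e^{jk\phi}$. The following estimator fits these terms instead of treating them as noise. Its first step, thresholding the MUSIC spectrum on a coarse grid, follows [8].

1. Let $\widehat\Pi$ project onto the top $S$ eigenvectors of $\widehat T_{ca}$. On a grid of spacing at most $\epsilon_0/P$, keep the points with $\|\widehat\Pi a(\theta)\|^2\ge(1-2\epsilon_0)P$. Let $\{\vartheta_i\}$ be a maximal subset with mutual distances above $1/P$.
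2. With $u_k=k/P$, minimize over complex $\beta$
$$\sum_{k=1}^{P-1}\sin^2(\pi u_k)\Big|\frac{\hat r_k}P-\sum_i(\beta_{i0}+\beta_{i1}u_k+\beta_{i2}u_k^2)e^{jk\vartheta_i}\Big|^2.$$
Replace $\vartheta_i$ by $\vartheta_i+P^{-1}\operatorname{Im}(\beta_{i2}/\beta_{i1})$, and repeat this step.

**Theorem 5.** *For each $\kappa\ge1$ there are constants $\gamma_0,\epsilon_0,C$ with the following property. Consider a ULA with $P\ge4$, and any number of sources with $\Delta_{\min}\ge\gamma_0/P$ and $p_{\max}/p_{\min}\le\kappa$. Let $0<\delta<1$, $\ell=\ln(8P/\delta)$ and $L\ge C(1+1/\rho)^2\ell\ln P$. With probability at least $1-\delta$, after $t$ iterations,*
$$\operatorname{md}(\boldsymbol\theta,\boldsymbol\vartheta)\le\frac CP\left(\sqrt{\Big(\frac1\rho+\frac1{\rho^2}\Big)\frac\ell L}+2^{-t}\right).$$

**Theorem 6.** *For each $\gamma\in(1,2)$ there are constants $c,C$ with the following property. On a ULA with $\sigma>0$, let $\boldsymbol\theta^0$ consist of $S$ equal-power sources at consecutive angles $2\pi\gamma i/P$, where*
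$$C\ln^2(P+P\rho)\le S\le P/\gamma.$$
*For all sufficiently large $L$, depending on these parameters, there is a configuration $\boldsymbol\theta^L$ within $C/(P\sqrt L)$ of $\boldsymbol\theta^0$ such that every coarray estimator has error at least $c/(P\sqrt L)$, with probability at least $1/3$, under one of the two.*

The proofs are in Appendix B.

**Comparison with existing rates:** For fixed $S$ and per-sensor SNR, [1, Theorem 4] gives error $O(\ell/\sqrt L)$ at any separation $\gamma/P$ with $\gamma>1$. At the larger separation $\gamma_0/P$, Theorem 5 gives $O(P^{-3/2}\sqrt{\ell/L})$, uniformly in $S$. Up to $\sqrt\ell$, this matches the single-source Cramér–Rao variance $6(\rho^{-1}+\rho^{-2})/(L(P^2-1))$ [12]. Theorem 6 shows that this rate is out of reach for $1<\gamma<2$, already with $O(\ln^2P)$ sources at 0 dB.

## VI. Conclusion

For generic sources on the standard nested array, the high-SNR floor can be removed until about $\sqrt P$ spare sensors remain. Beyond that point, for $L\ge S+P$, every coarray estimator has it. We leave open the case $S=S^*$, the size of the constants near the threshold, and whether any hole-free array needs only $o(\sqrt P)$ spare sensors.

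## Appendix A

### A. Intermediate Result

**Lemma 6.** *Let $N=S+P$ and $Y=\sqrt L(\widehat\Sigma-I)$. Then $\mathbb E\|Y\|_F^2=N^2$, and the densities of $Y$ are bounded uniformly over $L\ge N$. As $L\to\infty$, $Y$ converges in total variation to a standard Gaussian $G$ on the Hermitian matrices.*

*Proof.* Each entry of $Y$ has second moment one. Its characteristic function has modulus
$$\det(I+\Theta^2/L)^{-L/2}\le(1+\|\Theta\|_F^2/L)^{-L/2}.$$
The right side decreases in $L$ and is integrable for $L>N^2$. The central limit theorem and Fourier inversion give uniformly bounded, convergent densities in this range, and Scheffé's lemma applies. For $N\le L\le N^2$, the Wishart density is proportional to $\det(\Sigma)^{L-N}e^{-L\operatorname{tr}\Sigma}$, which is bounded. ∎

### B. Proof of Theorem 1

We may assume that $\mathcal C$ is closed under relabeling. Put $\Phi(\boldsymbol\theta,X)=\mathcal L(AXA^H)$. Let $\mathcal X_\varepsilon$ be the Hermitian matrices within $\varepsilon$ of a diagonal matrix with entries in $[p_{\min},p_{\max}]$. We claim that for some $\varepsilon,c>0$,
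$$\|\Phi(\boldsymbol\theta,X)-\Phi(\boldsymbol\theta',X')\|\ge c\operatorname{md}(\boldsymbol\theta,\boldsymbol\theta')\quad\text{on }\mathcal C\times\mathcal X_\varepsilon.\tag{7}$$

Otherwise, take convergent sequences of counterexamples with $\varepsilon,c\to0$. The limits of $X_t$ and $X_t'$ are positive diagonal matrices, and the two limiting values of $\Phi$ agree. Any $2S\le2M$ vectors $v(\theta)$ with distinct angles are independent. After relabeling, both sequences therefore tend to the same point $(\boldsymbol\theta,\Lambda)$.

Let $\Pi_t$ project onto $\mathcal V(\boldsymbol\theta_t')^\perp$. These projectors converge to the projector $\Pi$ for $\boldsymbol\theta$, because the dimension is constant. Also
$$\Pi_t\big[\Phi(\boldsymbol\theta_t,X_t)-\Phi(\boldsymbol\theta_t',X_t')\big]=\Pi_t\big[\Phi(\boldsymbol\theta_t,X_t)-\Phi(\boldsymbol\theta_t',X_t)\big].$$
Divide by $\|\boldsymbol\theta_t-\boldsymbol\theta_t'\|_\infty$ and pass to a subsequence. We obtain $\Pi\sum_ib_ip_iv'(\theta_i)=0$ with $b\ne0$, contradicting regularity. This proves (7).

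Let the estimator minimize $\|\hat r-\sigma^2\mathcal L(I)-\Phi\|$ over $\mathcal C\times\mathcal X_\varepsilon$. By Bernstein's inequality, $\|\widehat\Sigma-I\|\le C\sqrt{\ln(2/\delta)/L}$ with probability at least $1-\delta$. On this event, $\widehat X\in\mathcal X_\varepsilon$ and $\|\eta\|\le C\sigma\sqrt{\ln(2/\delta)/L}$. By (2) and (7), the error is at most $2\|\eta\|/c$. ∎

### C. Proof of Theorem 2

Without noise, different DOAs can give mutually singular laws of $\hat r$, so a two-point test need not help. We instead construct a flow that moves the DOAs and preserves the observation.

*The flow.* Put $\tau=L^{-1/2}$ and $\Psi(\boldsymbol\theta,Y)=\mathcal L(\Gamma(I+\tau Y)\Gamma^H)$, so that $\hat r=\Psi$ by (1). Choose Hermitian matrices $E_1,\dots,E_{D_S}$, supported on the source block, such that the vectors $\phi_l=\mathcal L(\Gamma E_l\Gamma^H)$ are independent for almost every $\boldsymbol\theta$. These vectors do not depend on $\sigma$ or $\tau$.

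The entries of $\phi_l$ and $\partial\Psi/\partial\theta_i$ are polynomials in $Y$ and trigonometric polynomials in $\boldsymbol\theta$. Since $S+D_S>2M+1$, Cramer's rule gives a nonzero real vector $(b,e)$ of such functions with
$$\sum_ib_i\frac{\partial\Psi}{\partial\theta_i}+\sum_le_l\phi_l=0.\tag{8}$$
Their degrees are bounded independently of $\sigma$ and $\tau$. Normalize their coefficient vector to unit length. The flow $\dot{\boldsymbol\theta}=\tau b$, $\dot Y=\sum_le_lE_l$ preserves $\Psi$.

*Compactness.* Suppose the theorem fails. Then there are $\sigma_t$, $L_t$ and estimators whose success sets
$$\mathcal G_t=\{(\boldsymbol\theta,Y):\operatorname{md}\le\tau_t/t\}$$
have probability above $\delta$. Pass to a subsequence on which $\sigma_t$, $\tau_t$ and the coefficients of $(b,e)$ converge. The limit is nonzero and satisfies (8). Independence of the $\phi_l$ forces the limiting $b$ to be nonzero, and hence nonzero almost everywhere.

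*Success sets have small volume.* Fix a point with distinct angles at which some limiting $b_i$ is nonzero. Take a small ball $\mathcal B$ around it, and let $\mathcal B'$ be the concentric ball of twice the radius. On $\mathcal B'$, the identity labeling attains the matching distance. There are $\beta,s_0>0$ such that, for large $t$:

- $|b_i|\ge\beta$ on $\mathcal B'$;
- for times in $[0,s_0]$, the flow maps $\mathcal B$ into $\mathcal B'$ with Jacobian determinant at least $1/2$.

The estimate is constant along a trajectory, while $\theta_i$ moves monotonically at speed at least $\beta\tau_t$. Two successful points on one such trajectory are therefore at most $2/(\beta t)$ apart in time. It follows that the images of $\mathcal G_t\cap\mathcal B$ at the multiples of $3/(\beta t)$ in $[0,s_0]$ are disjoint subsets of $\mathcal B'$. Hence $\operatorname{vol}(\mathcal G_t\cap\mathcal B)=O(1/t)$.

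By Lemma 6, the laws of $(\boldsymbol\theta,Y)$ are tight and have uniformly bounded densities. Finitely many such balls therefore carry probability at least $1-\delta/2$ for every $t$. This gives $\limsup\mathbb P(\mathcal G_t)\le\delta/2$, a contradiction. ∎

## Appendix B

### A. Proof of Theorem 5

Scale so that $p_{\min}=1$, and take $\gamma_0\ge2$. Constants depend only on $\kappa$. We use three known facts.

- The squared singular values of $A$ lie in $[P(1-1/\gamma_0),P(1+1/\gamma_0)]$ [13].
- For $L\ge\ell$, we have $\|\widehat T_{ca}-\mathbb E\widehat T_{ca}\|_2\le C\|\mathbb E\widehat R\|_2\sqrt{\ell\ln P/L}$ with probability at least $1-\delta/2$ [1, Theorem 1 and Lemma 3].
- Let $\xi,\xi'$ be jointly circular Gaussian with variances $V,V'$. For $L\ge\ell$, the mean of $L$ independent copies of $\xi\bar\xi'$ is within $C\sqrt{VV'\ell/L}$ of its expectation, except with probability $e^{-3\ell}$ (Bernstein's inequality).

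We use the last fact at most $19P$ times, so the total failure probability is at most $\delta$.

*Random terms.* By (2) and (6), for $1\le k<P$,
$$\frac{\hat r_k}P=\sum_i(\alpha_i-x_iu_k)e^{jk\theta_i}+\frac{\eta_k}P,$$
where $x_i=\widehat X_{ii}$ and
$$\alpha_i=x_i+\frac jP\sum_{l\ne i}\frac{e^{jP(\theta_l-\theta_i)/2}\operatorname{Re}\widehat X_{il}}{\sin((\theta_i-\theta_l)/2)}.$$
Separation gives $\sum_{l\ne i}\sin^{-2}((\theta_i-\theta_l)/2)\le CP^2$. So $\alpha_i-x_i$ is a sum of two sample correlations between independent Gaussians of bounded variance. Hence $1/2\le x_i\le C$ and $|\alpha_i|\le C$.

The polynomial $\eta(\theta)=\sum_k\eta_ke^{-jk\theta}$ consists of the sample correlation of $a^HAx$ with $a^Hn$, its conjugate, and the centered sample power of $a^Hn$. These two variables have variances at most $CP^2$ and $P\sigma^2$. Bound $\eta$ at $8P$ equispaced points, and extend the bound using $\|\eta'\|_\infty\le P\|\eta\|_\infty$. This gives
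$$\varepsilon:=\|\eta\|_\infty/P^2\le C(\rho^{-1/2}+\rho^{-1})\sqrt{\ell/L}.$$

*Refinement.* Put $h_i=P(\theta_i-\vartheta_i)$, and suppose $h=\max_i|h_i|\le1/2$. For $g\in C^2[0,1]$, define
$$K_g(\phi)=\frac1P\sum_{k=1}^{P-1}\sin^2(\pi u_k)g(u_k)e^{jk\phi}.$$
Summing by parts twice gives $|K_g(\phi)|\le C\|g\|_{C^2}\min(1,(P\phi)^{-2})$ for $|\phi|\le\pi$.

Divide the normal equations by $P$. Their $3\times3$ diagonal blocks are uniformly positive definite for $P\ge4$. The remaining entries have absolute row sums $O(\gamma_0^{-2})$. For large $\gamma_0$, the inverse is therefore bounded on $\ell^\infty$. Next,
$$(\alpha_i-x_iu)e^{jh_iu}=\alpha_i+(jh_i\alpha_i-x_i)u-jh_ix_iu^2+g_i(u),\qquad\|g_i\|_{C^2}\le Ch^2.$$
By the bound on $K_g$, the remainders contribute $O(h^2)$ to each normal equation. The noise contributes
$$\frac1{2\pi P}\int\eta(\theta)K_{u^e}(\theta-\vartheta_i)\,d\theta=O(\varepsilon),\qquad e=0,1,2.$$
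Thus $\beta_{i1}=-x_i+O(h+\varepsilon)$ and $\beta_{i2}=-jh_ix_i+O(h^2+\varepsilon)$. For small $h$ and $\varepsilon$, one iteration replaces $h$ by at most $C_1(h^2+\varepsilon)$.

Fix a small $h_0\le1/(2C_1)$. The condition on $L$ ensures $C_1\varepsilon\le h_0/2$. Starting from $h\le h_0$, we obtain $h\le2^{-t}h_0+2C_1\varepsilon$ after $t$ steps.

*Initialization.* Let $\Pi$ project onto $\mathcal R(A)$. The eigenvalue gap is at least $P/2$, so the Davis–Kahan theorem and the condition on $L$ give $\|\widehat\Pi-\Pi\|_2\le\epsilon_0$. The function $\|\Pi a(\theta)\|^2/P$ is $P$-Lipschitz and equals one at the sources. Hence a grid point next to each source is kept.

Conversely, let $F(\phi)=\sin^2(P\phi/2)/(P^2\sin^2(\phi/2))$. A kept point $\theta$ at distance $\phi$ from the nearest source satisfies
$$(1-3\epsilon_0)(1-1/\gamma_0)\le\|A^Ha(\theta)\|^2/P^2\le F(\phi)+C/\gamma_0^2.$$
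Since $F(\phi)\le1-c\min(1,P^2\phi^2)$, small $\epsilon_0$ and large $\gamma_0$ force $\phi\le h_0/P$. Step 1 therefore returns exactly one point per source, with $h\le h_0$. ∎

### B. Proof of Theorem 6

Put $H=P/\gamma$, $g=\pi\gamma$ and $s=\pi k/H$. After a rotation, the sources include $\theta_i=2\pi i/H$ for $-N\le i\le N+2$, where $N=\lfloor(S-3)/2\rfloor$. Define $\chi_0(s)=g-|s|$ and $\chi_e(s)=\sin(e(g-|s|))$ for $e=1,2$.

*An exact identity.* We construct functions $b,x_0,x_1,x_2$ such that
$$js\chi_0(s)b(s)=\sum_{e=0}^2x_e(s)\chi_e(s),\qquad|s|\le g.\tag{9}$$
Each will satisfy $f(-s)=\overline{f(s)}$. The function $b$ will have period $\pi$, and $x_e(s+\pi)=(-1)^ex_e(s)$.

Fix a closed interval $I\subset(0,\min(g-\pi,2\pi-g))$ of positive length. For $s\in I$, the points of $s+\pi\mathbb Z$ in $[-g,g]$ are $s$, $s+\pi$ and $s-\pi$. At these points, (9) is a linear system for $x_0(s),x_1(s),x_2(s)$ with matrix
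$$\begin{pmatrix}g-s&\sin(g-s)&\sin2(g-s)\\g-s-\pi&\sin(g-s)&\sin2(g-s)\\g+s-\pi&\sin(g+s)&\sin2(g+s)\end{pmatrix}.$$
Its determinant is $-4\pi\sin(g-s)\sin(g+s)\sin g\sin s\ne0$.

Take for $b$ a nonzero, nonnegative bump of Gevrey class two supported in $I$, and solve for the $x_e$. Extend all four functions by the stated symmetries, and by zero elsewhere. This gives (9). On $I$, each $x_e$ is an analytic multiple of $b$, so it is also of Gevrey class two. The expansions
$$b=\sum_ib_ie^{2jis},\qquad x_e=\sum_ix_{e,i}e^{j(2i+e)s}$$
therefore have real coefficients of size $O(e^{-c\sqrt{|i|}})$, with $b_0>0$. All these data depend only on $\gamma$.

*Truncation.* For $|i|\le N$ and $e=1,2$, set
$$X_{ii}=x_{0,i},\qquad X_{i,i+e}=X_{i+e,i}=\frac H{2\pi}\sin(\pi e/H)\,x_{e,i},$$
and set the other entries to zero. Then $\|X\|_F\le C$. By (6) and (9), each entry of
$$\frac\pi H\sum_{|i|\le N}b_iv'(\theta_i)-\mathcal L(AXA^H)$$
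is $O(Pe^{-c\sqrt N})$. Using one matrix entry per lag, write this residual as $\mathcal L(Z)$, with $Z$ Hermitian and $\|Z\|_F\le CP^{3/2}e^{-c\sqrt N}$.

Let $p$ be the common power and $Y_0=\operatorname{diag}(X,pZ/\sigma^2)$. The lower bound on $S$ gives $\|Y_0\|_F\le C$, and
$$\frac{p\pi}H\sum_{|i|\le N}b_iv'(\theta_i)=\mathcal L(\Gamma Y_0\Gamma^H).\tag{10}$$

*Testing.* Obtain $\boldsymbol\theta^L$ by adding $\lambda\pi b_i/(H\sqrt L)$ to $\theta_i$ for $|i|\le N$. Center $\hat r$ at its mean under $\boldsymbol\theta^0$ and multiply by $\sqrt L$. By (1), (10) and Lemma 6, its laws under the two configurations converge to those of
$$\mathcal L(\Gamma G\Gamma^H)\quad\text{and}\quad\mathcal L(\Gamma(G+\lambda Y_0)\Gamma^H).$$
The convergence is in total variation, because $\sigma>0$ makes the limiting Gaussian covariance nonsingular.

The distance between the limits is at most $\lambda\|Y_0\|_F/2\le1/4$ for a small constant $\lambda$. For large $L$, the two laws of $\hat r$ are thus within $1/3$ in total variation. The configurations are at matching distance at least $\lambda\pi b_0/(H\sqrt L)$. Le Cam's two-point inequality completes the proof. ∎

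## References

[1] P. Sarangi, M. C. Hücümenoğlu, R. Rajamäki and P. Pal, "Super-resolution with sparse arrays: A non-asymptotic analysis of spatio-temporal trade-offs," arXiv:2301.01734, 2023.

[2] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, 2010.

[3] M. Wang and A. Nehorai, "Coarrays, MUSIC, and the Cramér–Rao bound," *IEEE Trans. Signal Process.*, 2017.

[4] C.-L. Liu and P. P. Vaidyanathan, "Cramér–Rao bounds for coprime and other sparse arrays, which find more sources than sensors," *Digital Signal Process.*, 2017.

[5] M. A. Doron and A. J. Weiss, "Performance analysis of direction finding using lag redundancy averaging," *IEEE Trans. Signal Process.*, 1993.

[6] P. Vallet and P. Loubaton, "On the performance of MUSIC with Toeplitz rectification in the context of large arrays," *IEEE Trans. Signal Process.*, 2017.

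[7] P. Sarangi, M. C. Hücümenoğlu and P. Pal, "Beyond coarray MUSIC: Harnessing the difference sets of nested arrays with limited snapshots," *IEEE Signal Process. Lett.*, 2021.

[8] A. Fannjiang, W. Li and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," arXiv:2504.06842.

[9] W. Huang and P. Liu, "Stability analysis of single- and multi-snapshot ESPRIT," arXiv:2611.13633, 2026.

[10] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, 1989.

[11] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser, 1984.

[12] P. Stoica and A. Nehorai, "Performance study of conditional and unconditional direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[13] C. Aubel and H. Bölcskei, "Vandermonde matrices with nodes in the unit disk and the large sieve," *Appl. Comput. Harmon. Anal.*, 2019.
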